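# On the least-residual rule for affine split feasibility problems: strong convergence without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, SFP stands for a split feasibility problem with $N$ constraints $\mathcal T_ix\in Q_i$ in real Hilbert spaces. The max–min step of Eslamian–Kamandi and Ceng–Adamu–Shehu–Zhao averages the Landweber steps for the most and the least violated constraint, and its analysis excludes giving the whole weight to the latter. We study this excluded rule, without anchoring or inertia, for closed affine subspaces $Q_i$, operators with $\|\mathcal T_i\|\le1$ and stepsizes in $[\epsilon,2-\epsilon]$. If each constraint is solvable by itself, the iterates converge strongly to a solution of at least one of them. No common solution, compactness, closed range or recurrence of the indices is required. We deduce this from a theorem on gradient descent for the minimum of finitely many convex quadratics. In the same setting, we determine all weightings of the constraints by rank for which bounded iterates always converge. Lastly, we show that strong convergence can fail for a consistent linear problem if the least residual is selected only up to a factor arbitrarily close to one.

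*2020 Mathematics Subject Classification.* 47J25; 47H09; 65K10; 90C26.

*Keywords.* Least-residual rule; Max–min step; Inconsistent SFP; Min-convex function; Strong convergence.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces. For each $i$, let $\mathcal T_i:\mathcal H\to\mathcal H_i$ be bounded and linear, and let $S_i=P_{Q_i}$ be the metric projection onto a nonempty closed convex set $Q_i\subset\mathcal H_i$. The split feasibility problem (SFP) reads:
$$\text{Find } x\in\mathcal H \text{ such that } \mathcal T_ix\in Q_i\quad\forall i\in\{1,\dots,N\}.\tag{1.1}$$
We call $r_i(x)=\|(I-S_i)\mathcal T_ix\|$ the residual of the $i$th constraint.

For the more general problem with demimetric mappings $S_i$, Eslamian and Kamandi [7] proposed to activate the largest and the smallest residual together. Ceng, Adamu, Shehu and Zhao [5] built the same step into a method for bilevel variational inequalities.

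**Algorithm 1.1** (see [5, Algorithm 3.1, Steps 3–5]). Let $q_n$ be the output of the inertial, equilibrium and extragradient steps.

Step 1. Select $i_n$ maximizing and $\imath_n$ minimizing $r_i(q_n)$.

Step 2. Put $u_n=q_n-\tau_{n,i_n}\mathcal T_{i_n}^*(I-S_{i_n})\mathcal T_{i_n}q_n$, and define $v_n$ likewise from $\imath_n$.

Step 3. Put $z_n=(1-\gamma_n)u_n+\gamma_nv_n$ and $x_{n+1}=\sigma_nf(x_n)+(I-\sigma_n\alpha F)z_n$.

Here $f$ is a contraction and $F$ is strongly monotone. The strong convergence theorem of [5] assumes a common solution and $\limsup_n\gamma_n<1$. Its proof obtains feasibility from $i_n$ alone, and strong convergence from the anchoring terms in $\sigma_n$. This leaves a natural question. *What does the step $v_n$ do by itself?* That is, does the least-residual rule
$$x_{n+1}=x_n-\tau_n\mathcal T_{\imath_n}^*(I-S_{\imath_n})\mathcal T_{\imath_n}x_n,\qquad r_{\imath_n}(x_n)=\min_i r_i(x_n),\tag{1.2}$$
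converge? The rule seeks a point satisfying at least one constraint, so it makes sense even when (1.1) is inconsistent.

For general convex sets, strong convergence fails already for $N=1$. Indeed, the averaged projection method is an instance of (1.2) in a product space, and it need not converge strongly [3, 9]. We therefore take the $Q_i$ to be affine.

In the homogeneous case, (1.2) is a product of self-adjoint contractions. Products of finitely many orthogonal projections converge weakly in any order [2]. They converge strongly in periodic [8], quasi-periodic [15] and greedy [10] orders, but not in every order [11, 12, 14]. The order in (1.2) is the opposite of greedy, and it need not be quasi-periodic (Example 1).

On the other hand, (1.2) is gradient descent on a minimum of convex functions. Such iterations were analyzed by Tam [16], Dao and Tam [6], and Alcantara and Lee [1]. Their convergence proofs extract norm-convergent subsequences in Euclidean space. Boundedness comes from coercivity or from a fixed point shared by the active pieces.

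In this paper we answer the question for affine $Q_i$, with $\|\mathcal T_i\|\le1$ and $\tau_n\in[\epsilon,2-\epsilon]$. If each constraint is solvable, (1.2) converges strongly, whether or not (1.1) is consistent (Theorem 3.1). For $N\ge3$, the excluded weight $\gamma=1$ is in fact the only constant weight for which bounded iterates of the unanchored max–min step converge on all such problems (Corollary 3.1).

Sect. 2 collects elementary tools. Sect. 3 proves the convergence results. Sect. 4 shows that the index need not stabilize and that exact selection is essential.

## 2. Preliminaries

A *normalized quadratic* is a function $\varphi(x)=\frac12\langle Ax,x\rangle+\langle c,x\rangle+\varphi(0)$ on $\mathcal H$ whose Hessian $A$ is self-adjoint with $0\le A\le I$. If $Q_i$ is a closed affine subspace and $\|\mathcal T_i\|\le1$, then $\varphi_i=\frac12r_i^2$ is a normalized quadratic with gradient $\mathcal T_i^*(I-S_i)\mathcal T_i$. We call (1.1) an *affine SFP* in this case.

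We write $\mathbf 1_B(A)$ for the spectral projection of $A$ onto a Borel set $B$, and $y\otimes y$ for the operator $x\mapsto\langle y,x\rangle y$. The following facts are standard.

**Lemma 2.1.** For a normalized quadratic $\varphi$,
$$\varphi(x-u)=\varphi(x)-\langle\nabla\varphi(x),u\rangle+\tfrac12\langle Au,u\rangle .$$
If $p$ minimizes $\varphi$, then $\|\nabla\varphi(x)\|^2\le\langle\nabla\varphi(x),x-p\rangle=2(\varphi(x)-\varphi(p))$.

**Lemma 2.2** (Lie product formula). Divide a fixed time interval into $k$ equal cycles. In each cycle, follow $x'=-C_1x,\dots,x'=-C_4x$ for equal times, where the $C_j$ are matrices. As $k\to\infty$, the solution with a given initial value converges uniformly to the solution of $x'=-\frac14(C_1+\dots+C_4)x$.

## 3. Main Results

Throughout this section we assume the following.

(C1) $\varphi_1,\dots,\varphi_N$ are normalized quadratics with Hessians $A_1,\dots,A_N$.

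(C2) $\epsilon\in(0,1]$ and $\tau_n\in[\epsilon,2-\epsilon]$ for all $n$.

For an affine SFP, these stepsizes are admissible in [5, (3.3)], since projections are $(-1)$-demimetric. The notation $X\lesssim Y$ means $X\le cY$ with $c$ depending only on $\epsilon$.

**Algorithm 3.1.**

Initialization: Choose $x_1\in\mathcal H$.

Step 1. Select any $\imath_n$ minimizing $\varphi_i(x_n)$ over $i$.

Step 2. Put $g_n=\nabla\varphi_{\imath_n}(x_n)$ and $x_{n+1}=x_n-\tau_ng_n$. Increase $n$ by one and repeat Step 1.

Every tail of a run of Algorithm 3.1 is again a run. Put
$$m_n=\min_i\varphi_i(x_n),\qquad \nu_n=\|g_n\|,\qquad d_n=\nu_n^2-\tfrac{\tau_n}2\langle A_{\imath_n}g_n,g_n\rangle .$$
Given $\lambda\in(0,1)$, put
$$\Pi_i=\mathbf 1_{(\lambda,1]}(A_i),\qquad a_n=\|(I-\Pi_{\imath_n})g_n\|,\qquad b_n=\|\Pi_{\imath_n}g_n\| .$$
Then $\nu_n^2=a_n^2+b_n^2$, and (C2) gives
$$d_n\ge\tfrac\epsilon2\nu_n^2,\qquad d_n\ge a_n^2+\tfrac\epsilon2b_n^2-\lambda\nu_n^2 .\tag{3.1}$$

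**Remark 3.1.** The plan is to show that, on average, a gradient used at time $k$ has little spectral mass far above $1/k$. Steps taken with the same index at very different times are then almost orthogonal.

**Lemma 3.1.** One has $m_n-m_{n+1}\ge\tau_nd_n\ge\frac{\epsilon^2}2\nu_n^2$. If $k<l$, $\imath_k=\imath_l=i$ and $u=x_k-x_l$, then
$$\sum_{k\le j<l}\tau_jd_j+\tfrac12\langle A_iu,u\rangle\le\langle g_k,u\rangle .\tag{3.2}$$

*Proof.* By Lemma 2.1, $m_{n+1}\le\varphi_{\imath_n}(x_{n+1})=m_n-\tau_nd_n$. The same lemma gives $m_k-m_l+\frac12\langle A_iu,u\rangle=\langle g_k,u\rangle$. Summing the first inequality over $[k,l)$ proves (3.2). ∎

Fix an integer $\omega\ge2$ and put $K=\omega^{32}$. Let $J$ be an interval of positive integers whose length is divisible by $K$. Cut it into $K$ intervals of equal length, called its *children*. A child is *full* if every index selected during $J$ is also selected during that child.

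**Lemma 3.2.** Let $J$ have length $n$, with $K\mid n$ and $K/n\le\lambda\le1/K$. If $U$ is the union of its full children, then
$$\sum_{k\in U}b_k\lesssim\omega^{-1}\Big(n\sum_{k\in J}\nu_k^2\Big)^{1/2}.$$

*Proof.* Replacing $x_k$ by $cx_k$ and $\varphi_i$ by $c^2\varphi_i(\cdot/c)$, we may assume that $\sum_J\nu_k^2=n$. By the Cauchy–Schwarz inequality, $\|x_k-x_l\|\le2n$ on $J$, and $\|x_k-x_l\|\le2n\omega^{-16}$ within a child. Let $P$ be the set of first elements of full children. The proof has four steps.

**Step 1.** We claim that, for $k\in J$ and $p\in P$ with $k<p$,
$$\max\Big\{\sum_{k\le j<p}\tau_jd_j,\ \langle g_k,x_k-x_p\rangle\Big\}\le a_k\|x_k-x_p\|+6n\omega^{-16}(1+\nu_k^2).\tag{3.3}$$
Choose $l$ in the child starting at $p$ with $\imath_l=\imath_k=i$, and put $u=x_k-x_l$. By (3.2),
$$\lambda\|\Pi_iu\|^2\le\langle A_iu,u\rangle\le4n\nu_k,$$
so $\|\Pi_iu\|\le2n\omega^{-16}\nu_k^{1/2}$. Hence
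$$\langle g_k,u\rangle\le a_k\|u\|+b_k\|\Pi_iu\|\le a_k\|x_k-x_p\|+2n\omega^{-16}(\nu_k+\nu_k^{3/2}).$$
The first entry of the maximum is at most $\langle g_k,u\rangle$ by (3.2). The second is at most $\langle g_k,u\rangle+2n\omega^{-16}\nu_k$. This proves (3.3).

**Step 2.** We claim that, for the same $k$ and $p$,
$$\sum_{k\le j<p}\tau_j(a_j^2+\epsilon b_j^2-a_k^2)\le66\,n\omega^{-8}(1+\nu_k^2).\tag{3.4}$$
Put $R_j=(\|x_j-x_p\|^2+n^2\omega^{-16})^{1/2}$, which is a convex function of $x_j$. For $k\le j<p$, convexity and (3.3) give
$$R_j-R_{j+1}\le\tau_j\frac{\langle g_j,x_j-x_p\rangle}{R_j}\le\tau_j\big[a_j+6\omega^{-8}(1+\nu_j^2)\big].$$
Summation yields
$$\|x_k-x_p\|\le\sum_{k\le j<p}\tau_ja_j+25n\omega^{-8}.$$
Insert this in the bound (3.3) for $\sum\tau_jd_j$. Then (3.4) follows from (3.1), from $a_ka_j\le\frac12(a_k^2+a_j^2)$, and from $\lambda\sum_J\tau_j\nu_j^2\le2n\omega^{-32}$.

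**Step 3.** We turn (3.4) into a monotone quantity. Call $k\in J$ *slow* if $a_k^2+\epsilon b_k^2\le\omega^2$. Put $h_k=\min\{a_k^2+\epsilon b_k^2,\omega^2\}$. Let $\theta_k=\epsilon b_k^2$ for slow $k$, and $\theta_k=0$ otherwise. With $\chi=132n\omega^{-6}/\epsilon$, we have
$$\sum_{k\le j<p}\tau_j\big[h_j-(h_k-\theta_k)\big]\le\chi\qquad\forall p\in P,\ p>k.$$
For slow $k$ this follows from (3.4), since $\nu_k^2\le\omega^2/\epsilon$. For other $k$ every summand is nonpositive.

Let $\Psi_k$ be the least $\psi\ge0$ such that $\sum_{k\le j<p}\tau_j(h_j-\psi)\le\chi$ for all $p\in P$ with $p>k$. We have just shown that
$$0\le\Psi_k\le h_k-\theta_k\le\omega^2 .$$
In particular, the term $j=k$ of each sum is nonnegative when $\psi=\Psi_k$. Deleting it shows that $\Psi_{k+1}\le\Psi_k$. Therefore, for $q\in J$ and $p\in P$ with $q\le p$,
$$\sum_{q\le j<p}\tau_j\theta_j\le\sum_{q\le j<p}\tau_j(h_j-\Psi_p)\le\chi+2(p-q)(\Psi_q-\Psi_p).\tag{3.5}$$

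**Step 4.** We sum (3.5). Arrange the children in $\omega^4$ consecutive groups of equal size. In each group containing a full child, let $q$ be the first element of the group and $p$ the first element of its last full child. Let $U'$ be the union of these intervals $[q,p)$. Since $\Psi$ is nonincreasing,
$$\sum_{j\in U'}\tau_j\theta_j\le\omega^4\chi+2n\omega^{-4}\omega^2\lesssim n\omega^{-2}.$$
By the Cauchy–Schwarz inequality, the slow elements of $U'$ contribute $\lesssim n/\omega$ to $\sum b_k$.

At most $n\omega^{-2}$ elements of $J$ are not slow, and $U\setminus U'$ has at most $n\omega^{-28}$ elements. A set of $s$ elements contributes at most $\sqrt{sn}$. Thus $\sum_Ub_k\lesssim n/\omega$. ∎

**Lemma 3.3.** Let $J$ have length $n$, with $K^N\mid n$ and $K^N/n\le\lambda\le1/K$. Then
$$\sum_{k\in J}b_k\lesssim N\omega^{-1}\Big(n\sum_{k\in J}\nu_k^2\Big)^{1/2}.$$

*Proof.* Let generation $0$ consist of $J$. Let generation $s+1$ consist of the non-full children of the members of generation $s$. A member of generation $s$ uses at most $N-s$ indices, so generation $N$ is empty. Hence $J$ is the union of the full children of the members of generations $0,\dots,N-1$.

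Lemma 3.2 applies to all these members. The members of one generation are disjoint, so by the Cauchy–Schwarz inequality each generation contributes $\lesssim\omega^{-1}(n\sum_J\nu_k^2)^{1/2}$. ∎

The next estimate is the key to the paper. It does not require the $\varphi_i$ to be bounded below.

**Lemma 3.4.** For $n\ge2$, put $s_i=\sum_{k<n,\ \imath_k=i}\tau_kg_k$. There is a constant $W\lesssim N\log(2N)$, depending only on $N$ and $\epsilon$, such that
$$\sum_{i=1}^N\|s_i\|^2\le W\sum_{k<n}(m_k-m_n).\tag{3.6}$$

*Proof.* Put $\mathcal E=\sum_{k<n}k\nu_k^2$. By Lemma 3.1,
$$\mathcal E\lesssim\sum_{k<n}k(m_k-m_{k+1})=\sum_{k<n}(m_k-m_n).$$
It therefore suffices to prove $\sum_i\|s_i\|^2\lesssim N\log(2N)\,\mathcal E$.

Let $2^M\le n<2^{M+1}$. The steps with $2^M\le k<n$ have total length at most $2\sqrt{\mathcal E}$, so we may assume that $n=2^M$. For $0\le e<M$, put
$$J_e=[2^e,2^{e+1}),\qquad s_{i,e}=\sum_{k\in J_e,\ \imath_k=i}\tau_kg_k,\qquad \delta_e^2=2^e\sum_{k\in J_e}\nu_k^2 .$$
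Then $\sum_e\delta_e^2\le\mathcal E$. Put $E_{i,j}=\mathbf 1_{(2^{-j-1},2^{-j}]}(A_i)$ for $0\le j<M$, and $E_{i,M}=\mathbf 1_{[0,2^{-M}]}(A_i)$. We split $s_i=\sum_{j,e}E_{i,j}s_{i,e}$ into two parts.

**Case 1: the terms with $e\ge j$.** Put $L=\lceil\log_2(2N)\rceil$ and $D=32(N+1)L$. We claim that, for integers $r\ge0$ and $e\ge rD$,
$$\sum_i\sum_{j\le e-rD}\|E_{i,j}s_{i,e}\|^2\lesssim4^{-r}\delta_e^2 .\tag{3.7}$$
For $r=0$, this follows from $\sum_i\|s_{i,e}\|\le2\delta_e$.

For $r\ge1$, take $\omega=2^{rL}$, so that $K^{N+1}=2^{rD}$, and take $\lambda=K^N2^{-e}$. Then $\lambda\le1/K$, and $\lambda\le2^{-j-1}$ for all $j\le e-rD$. The left side of (3.7) is thus at most
$$\sum_i\|\Pi_is_{i,e}\|^2\le\Big(2\sum_{k\in J_e}b_k\Big)^2 .$$
Lemma 3.3 and $N/\omega\le2^{-r}$ give (3.7).

Let $y_{i,r}$ be the sum of the terms $E_{i,j}s_{i,e}$ with $rD\le e-j<(r+1)D$. Terms with different $j$ are orthogonal, and each $j$ occurs with at most $D$ values of $e$. So (3.7) gives $\sum_i\|y_{i,r}\|^2\lesssim D4^{-r}\mathcal E$. By the triangle inequality in $\mathcal H^N$,
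$$\sum_i\Big\|\sum_ry_{i,r}\Big\|^2\lesssim D\mathcal E .$$

**Case 2: the terms with $e<j$.** Fix $i$ and $j$. These terms add up to
$$\xi_{i,j}=E_{i,j}\sum_{k\in Z}\tau_kg_k,\qquad Z=\{k<2^j:\imath_k=i\}.$$
Assume $Z\neq\emptyset$, and put $\ell_k=\sum_{k\le t<2^j}\nu_t$. For $k,l\in Z$ we have $g_k-g_l=A_i(x_k-x_l)$, whence
$$\|E_{i,j}g_k\|\le\|E_{i,j}g_l\|+2^{1-j}(\ell_k+\ell_l).$$
Let $Z^+$ consist of the $\lceil|Z|/2\rceil$ largest elements of $Z$. Averaging over $l\in Z^+$ and summing over $k\in Z$, we get
$$\tfrac12\|\xi_{i,j}\|\le2\sum_{l\in Z^+}\|E_{i,j}g_l\|+6\cdot2^{-j}\sum_{k\in Z}\ell_k .$$
Every $l\in Z^+$ satisfies $l\ge|Z|/2$, so
$$\|\xi_{i,j}\|^2\lesssim\sum_{l\in Z}l\|E_{i,j}g_l\|^2+4^{-j}\Big(\sum_{k\in Z}\ell_k\Big)^2 .$$
Now sum over $i$ and $j$. The first terms total at most $\mathcal E$. The second terms total at most
$$\sum_{j\le M}4^{-j}\Big(\sum_{t<2^j}t\nu_t\Big)^2\le\sum_{j\le M}2^{-j}\sum_{t<2^j}t^2\nu_t^2\le2\mathcal E .$$
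For fixed $i$ the vectors $\xi_{i,j}$ are orthogonal. Combining the two cases proves the lemma. ∎

**Theorem 3.1.** Assume (C1)–(C2). Let $\{x_n\}$ be generated by Algorithm 3.1, and let $\mathcal I$ be the set of indices selected infinitely often. The following are equivalent:

(a) $\{x_n\}$ converges strongly;

(b) $\{x_n\}$ is bounded;

(c) $\varphi_i$ attains its infimum for every $i\in\mathcal I$.

In that case, the limit minimizes every $\varphi_i$ with $i\in\mathcal I$, and $m_n-\lim_km_k=o(1/n)$.

In particular, consider an affine SFP in which each $X_i=\mathcal T_i^{-1}(Q_i)$ is nonempty, and put $\rho^2=\sum_i\operatorname{dist}(x_1,X_i)^2$. Then (1.2) converges strongly to a point of $\bigcap_{i\in\mathcal I}X_i$, and for all $n$,
$$\|x_n-x_1\|^2\lesssim N\log(2N)\,\rho^2,\qquad\min_ir_i(x_n)^2\lesssim\frac{N\log(2N)\,\rho^2}{n}.\tag{3.8}$$

*Proof.* Clearly (a) implies (b). The rest is divided into three steps.

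**Step 1.** We claim that (b) implies (c). Under (b), $\{m_n\}$ is bounded below, so $g_n\to0$ by Lemma 3.1. Given $i\in\mathcal I$, take a subsequence with $\imath_n=i$ that converges weakly to some $z$. The affine map $\nabla\varphi_i$ is weakly continuous, so $\nabla\varphi_i(z)=0$. This also identifies the limit under (a).

**Step 2.** Assume (c), and discard finitely many iterates so that only indices of $\mathcal I$ are selected. For $i\in\mathcal I$, let $p_i$ minimize $\varphi_i$ and put $c_i=\varphi_i(p_i)$. Since $\{m_n\}$ is nonincreasing, $m_\infty:=\lim_nm_n\ge c_i$. Put
$$G_n=\sum_{k<n}(m_k-c_{\imath_k}),\qquad \hat\rho^2=\sum_{i\in\mathcal I}\|p_i-x_1\|^2 .$$
We claim that
$$\|x_n-x_1\|^2+\epsilon G_n\le W\hat\rho^2/\epsilon .\tag{3.9}$$
With $i=\imath_k$, Lemma 2.1 gives
$$\begin{aligned}\|x_{k+1}-x_1\|^2-\|x_k-x_1\|^2&=-2\tau_k\langle g_k,x_k-p_i\rangle+\tau_k^2\nu_k^2-2\tau_k\langle g_k,p_i-x_1\rangle\\&\le-2\tau_k(2-\tau_k)(m_k-c_i)-2\tau_k\langle g_k,p_i-x_1\rangle .\end{aligned}$$
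Here $\tau_k(2-\tau_k)\ge\epsilon$. Also $G_n\ge\sum_{k<n}(m_k-m_n)$. Summing over $k<n$ and using (3.6), we obtain
$$\|x_n-x_1\|^2+2\epsilon G_n\le2\sum_{i\in\mathcal I}\|s_i\|\,\|p_i-x_1\|\le2\hat\rho\sqrt{WG_n}\le\epsilon G_n+W\hat\rho^2/\epsilon .$$
This is (3.9).

**Step 3.** We claim that (c) implies (a). By (3.9), $\sum_k(m_k-m_\infty)<\infty$. The terms are nonincreasing, so they are $o(1/k)$. Applying Lemma 3.4 to the run starting at $x_l$ gives, for $n>l$,
$$\|x_l-x_n\|^2\le NW\sum_{k\ge l}(m_k-m_\infty)\to0\qquad(l\to\infty).$$
Thus $\{x_n\}$ is a Cauchy sequence.

For the affine SFP, every $c_i$ equals zero. Step 2 then applies without discarding iterates, with all $N$ indices and $p_i=P_{X_i}x_1$. Since $G_{n+1}\ge nm_n$, (3.8) follows from (3.9). ∎

**Remark 3.2.** Theorem 3.1 compares with earlier work as follows.

(i) Within the class of quadratic pieces, it removes the finite dimension and the coercivity or common fixed point used in [1, 6, 16]. Those papers allow more general pieces.

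(ii) If there is a common solution $p$, Lemma 2.1 and (3.6) give
$$\|x_l-x_n\|^2\lesssim N^2\log(2N)\big(\|x_l-p\|^2-\|x_n-p\|^2\big)\qquad(l<n)$$
for an affine SFP. Sakai [15] proved an inequality of this form for quasi-periodic products of projections. Here no recurrence of the indices is assumed.

(iii) Arbitrary products of relaxed projections onto finitely many affine subspaces are bounded in finite dimension [13], and in Hilbert space under a regularity condition [4]. The bound (3.8) concerns one rule only, but it depends neither on the dimension nor on any angle or condition number.

(iv) Arguing by the set of indices used in a block is customary for unrestricted products, and the dyadic almost-orthogonality in Lemma 3.4 is a standard device. The new ingredient is Lemma 3.2.

We next allow an arbitrary weight for each rank. Fix $w_1,\dots,w_N\ge0$ with sum $1$.

**Algorithm 3.2.**

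Initialization: Choose $x_1\in\mathcal H$.

Step 1. Select a permutation $\pi_n$ with $r_{\pi_n(1)}(x_n)\le\dots\le r_{\pi_n(N)}(x_n)$.

Step 2. Put $x_{n+1}=x_n-\tau_n\sum_jw_j\mathcal T_{\pi_n(j)}^*(I-S_{\pi_n(j)})\mathcal T_{\pi_n(j)}x_n$. Increase $n$ by one and repeat Step 1.

**Theorem 3.2.** The following are equivalent:

(a) $w_1\ge w_2\ge\dots\ge w_N$;

(b) for every affine SFP, consistent or not, every bounded run of Algorithm 3.2 satisfying (C2) converges strongly.

Under (a) and (C2), every run for an affine SFP is bounded if $\dim\mathcal H<\infty$ or if (1.1) is consistent.

*Proof.* Assume (a). For a permutation $\pi$, the function $\varphi_\pi=\frac12\sum_jw_jr_{\pi(j)}^2$ is a normalized quadratic. By the rearrangement inequality, $\pi_n$ minimizes $\varphi_\pi(x_n)$. So Algorithm 3.2 is Algorithm 3.1 for these $N!$ functions, and Theorem 3.1 gives (b). Each $\varphi_\pi\ge0$ attains its infimum in finite dimension or when (1.1) is consistent, which proves the last assertion.

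Conversely, suppose that $w_j<w_{j+1}$. Take $\mathcal H=\mathbf R$, $\mathcal H_i=\mathbf R^2$, $\mathcal T_ix=(x,0)$, $\tau_n=1$ and $x_1=0$. Put
$$Q_i=\mathbf R\times\{0\}\ \ (i<j),\qquad Q_j=\{(1,0)\},\qquad Q_{j+1}=\{(-1,0)\},\qquad Q_i=\mathbf R\times\{3\}\ \ (i>j+1).$$
On $[-1,1]$, the two point constraints can always be given ranks $j$ and $j+1$. Then
$$x_{n+1}=x_n-w_j(x_n-\varsigma_n)-w_{j+1}(x_n+\varsigma_n),$$
where $\varsigma_n\in\{-1,1\}$ and $\varsigma_nx_n\ge0$. The iterates remain in $[-1,1]$, while $|x_{n+1}-x_n|\ge w_{j+1}-w_j>0$. ∎

Take $q_n=x_n$, $\sigma_n=0$, $\gamma_n=\gamma\in[0,1]$ and a common stepsize in Algorithm 1.1. The result is Algorithm 3.2 with weights $(\gamma,0,\dots,0,1-\gamma)$.

**Corollary 3.1.** Let $N\ge2$. Every bounded run of this max–min iteration satisfying (C2) converges strongly, for every affine SFP, if and only if either $\gamma=1$, or $N=2$ and $\gamma\ge\frac12$.

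## 4. Viability and Sharpness

We first check that the index in Algorithm 3.1 need be neither eventually constant nor quasi-periodic.

**Example 1.** Let $\{\kappa_j\}$ be any sequence in $\{1,\dots,N\}$, let $\{e_j\}$ be the standard basis of $\ell^2$, and put $\lambda_j=1/(4n_j)$ for increasing integers $n_j$. Define $A_ie_j=\lambda_je_j$ if $i=\kappa_j$, and $A_ie_j=2\lambda_je_j$ otherwise. Take $\varphi_i(x)=\frac12\langle A_ix,x\rangle$, $\tau_n=1$ and $x_1=\sum_j2^{-j}e_j$.

For $j\ge2$ and $n_j/2\le n\le n_j$, the $j$th coordinate of $x_n$ is at least $2^{-j-1}$. So, for $i\ne\kappa_j$,
$$\langle(A_i-A_{\kappa_j})x_n,x_n\rangle\ge\lambda_j4^{-j-1}-(1-\lambda_{j-1})^{n_j-2}-\lambda_{j+1}.$$
This is positive if $\{n_j\}$ grows fast enough. Hence $\imath_n=\kappa_j$ throughout $[n_j/2,n_j]$.

Greedy selection converges strongly even if the maximum is attained only up to a fixed factor [10]. The least-residual rule has no such tolerance.

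**Theorem 4.1.** For every $\delta>0$ there are self-adjoint operators $0\le A_1,\dots,A_9\le I$ on a Hilbert space and a sequence $x_{n+1}=x_n-A_{\imath_n}x_n$ that does not converge strongly, although
$$\langle A_{\imath_n}x_n,x_n\rangle\le(1+\delta)\min_i\langle A_ix_n,x_n\rangle\qquad\forall n\ge1 .$$

With $\mathcal T_i=A_i^{1/2}$ and $Q_i=\{0\}$, this is a consistent affine SFP. The construction follows quarter circles between orthonormal vectors, as in [11, 12, 14]. The additional task is to control the residuals along the way.

A *switched trajectory* of positive semidefinite operators $B_i$ is a continuous solution of $x'(t)=-B_{\iota(t)}x(t)$, with $\iota$ piecewise constant and right-continuous. Its *residual* is $\varrho(t)=\langle B_{\iota(t)}x(t),x(t)\rangle$, and its *cost* is $\int\sup_{u\ge t}\varrho(u)\,dt$. Its norm is nonincreasing. Dividing the operators by a constant and multiplying all times by that constant preserves the cost.

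**Lemma 4.1.** For every $\eta\in(0,1)$ there are a Euclidean space, orthonormal vectors $e,e'$ in it, and a switched trajectory of four operators that starts at $e$, ends within $\eta$ of $e'$, and has cost at most $\eta$. Its duration and switching times are rational.

*Proof.* **Step 1.** We construct a planar model in $V=\operatorname{span}\{e,e'\}$. For $1\le j\le M$, let $y_j\in V$ be a unit vector orthogonal to $\cos\frac{j\pi}{2M}\,e+\sin\frac{j\pi}{2M}\,e'$. For an integer $R\ge2$ and a rational $\theta\in(0,1)$, put
$$\Gamma_j=\sum_{l=j}^MR^{-2l}\,y_l\otimes y_l,\qquad t_j=\frac2{1+\theta}\sum_{l=1}^jR^{2l+1}.$$
Let $\xi(0)=e$ and $\xi'=-\frac{1+\theta}2\Gamma_j\xi$ on $[t_{j-1},t_j)$.

As $R\to\infty$, $\exp(-R^{2j+1}\Gamma_j)\to I-y_j\otimes y_j$, so $\xi(t_M)\to\cos^M(\frac\pi{2M})\,e'$. Fix $M$ and $R$, independently of $\theta$, with $\|\xi(t_M)-e'\|\le\eta/4$.

Put $\bar\varrho(t)=\langle\Gamma_j\xi(t),\xi(t)\rangle$ on $[t_{j-1},t_j)$. This function is nonincreasing, because the $\Gamma_j$ decrease. Moreover $\int\bar\varrho\le1-\|\xi(t_M)\|^2\le\eta/2$.

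**Step 2.** A *cycle* applies $\theta B^+,B^+,\theta B^-,B^-$ in this order, for equal positive rational times. We claim that, for $1\le j\le M+1$ and every $\zeta>0$, there are a Euclidean space $V_j\supset V$, operators $B^\pm\ge0$ on it, and a finite schedule of cycles on $[t_{j-1},t_M]$ such that:

(i) $\frac12(B^++B^-)x=\Gamma_jx$ and $\langle B^\pm x,x\rangle=\langle\Gamma_jx,x\rangle$ for $x\in V$;

(ii) the trajectory starting at $\xi(t_{j-1})$ ends within $\zeta$ of $\xi(t_M)$, and $\varrho\le\bar\varrho+4\theta(M+1-j)+\zeta$.

For $j=M+1$, take $B^\pm=0$ and the empty schedule. Suppose the data are given for $j+1$ and $\zeta/2$. Adjoin a unit vector $z\perp V_{j+1}$, extend $B^\pm$ by zero, and put
$$\tilde B^\pm=B^\pm+\kappa\,w^\pm\otimes w^\pm,\qquad w^\pm=z/\alpha\pm y_j,\qquad\kappa=R^{-2j}.$$
Then (i) holds for every $\alpha>0$.

Run the old schedule from $\xi(t_j)$ with the new operators, and put $\sigma^\pm=\langle w^\pm,x\rangle$. While $c\tilde B^\pm$ is applied, where $c\in\{\theta,1\}$,
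$$(\sigma^\pm)'=-c\kappa(1+\alpha^{-2})\sigma^\pm\mp c\langle y_j,B^\pm x\rangle .$$
So the active $\sigma^\pm$ relaxes to $O(\alpha^2)$ at an exponential rate of order $\alpha^{-2}$. Initially $|\sigma^+|\le1$, and always $|\sigma^+-\sigma^-|\le2$. Hence, as $\alpha\to0$, the active $|\sigma^\pm|$ is at most $2+o(1)$ when $c=\theta$, and is $O(\alpha^2)$ when $c=1$. Its integral is $O(\alpha^2)$.

The $V_{j+1}$-component of $x$ solves the old equation with the forcing term $\mp c\kappa\sigma^\pm y_j$. It therefore tends uniformly to the old trajectory. The residual increases by at most $4\theta+o(1)$. Fix $\alpha$ so that the bounds in (ii) hold on $[t_j,t_M]$ with $3\zeta/4$ in place of $\zeta$.

Now fill $[t_{j-1},t_j]$ with $k$ equal cycles, starting at $\xi(t_{j-1})$. By Lemma 2.2 and (i), the trajectory tends uniformly to $\xi$ there as $k\to\infty$, and its residual is at most $\bar\varrho+o(1)$. Continuous dependence on the value at $t_j$ gives (ii) for large $k$.

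**Step 3.** For $j=1$, the cost is at most $\eta/2+(4\theta M+\zeta)t_M$. Since $t_M$ is bounded independently of $\theta$, small $\theta$ and $\zeta$ prove the lemma. ∎

*Proof of Theorem 4.1.* **Step 1.** We glue blocks together. For $k\ge1$, apply Lemma 4.1 with $\eta_k=4^{-k}$, in a space $V^k=\operatorname{span}\{e_k,e_{k+1}\}\oplus Z_k$. Take all $e_k$ and $Z_k$ mutually orthogonal, and work in $\bigoplus_kY_k$, where $Y_k=\mathbf Re_k\oplus Z_k$.

Slow block $k$ down to a large integer duration $\Delta_k$, so that its switching times are integers and its operators have norm at most $1$. Its residual is then at most $C_k/\Delta_k$, with $C_k$ independent of $\Delta_k$.

Let $B_1,\dots,B_4$ be the orthogonal sums of the operators of the odd blocks. Let $B_5,\dots,B_8$ be those of the even blocks, extended by zero. Let $B_9$ equal $I/\Delta_k$ on $Y_k$.

Start at $e_1$. For $k=1,2,\dots$, run the schedule of block $k$, and then apply $B_9$ for the time $\Delta_k\lceil\log\Delta_{k+1}\rceil$. Block $k$ starts at a time $T_k$ which is $O(\log\Delta_k)$ once the earlier durations are fixed. So we can choose the $\Delta_k$ successively with
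$$(1+T_k)(1+C_k)\le\eta_k\Delta_k .\tag{4.1}$$
In particular, $\{\Delta_k\}$ is increasing.

By induction,
$$x(T_k)=\alpha_ke_k+z_k,\qquad z_k\in Y_1\oplus\dots\oplus Y_{k-1},\qquad\|z_k\|\le1/\Delta_k,$$
where $\alpha_1=1$ and $\alpha_{k+1}\ge(1-\eta_k)(1-\eta_{k+1})\alpha_k$. Indeed, block $k$ acts separately on $V^k$ and on $Y_1\oplus\dots\oplus Y_{k-1}$. The following $B_9$-phase shrinks the component in $Y_1\oplus\dots\oplus Y_k$ by a factor of at least $\Delta_{k+1}$. By (4.1), it multiplies the $e_{k+1}$-component by at least $1-\eta_{k+1}$. Thus $\inf_k\alpha_k>0$, and $\{x(T_k)\}$ does not converge strongly.

**Step 2.** We claim that the total cost is finite. A piece starting at time $t_0$ contributes at most its own cost plus $t_0$ times its largest residual.

During block $k$, the component coming from $z_k$ adds at most $\Delta_k^{-2}$ to the residual. By (4.1), the block contributes at most $2\eta_k$.

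The following $B_9$-phase starts before time $2\Delta_k$ and ends at $T_{k+1}$. At time $t$ after its start, the residual is at most
$$\Delta_{k+1}^{-1}+(\eta_k^2\Delta_k^{-1}+\Delta_k^{-2})\exp(-2t/\Delta_k).$$
It contributes at most $\eta_{k+1}+\frac52(\eta_k^2+\eta_k)$. These bounds are summable.

**Step 3.** We pass to discrete time and make all residuals comparable. Put $\hat A_i=I-\exp(-B_i)$, so that $0\le\hat A_i\le B_i\le I$. With $\hat x_n=x(n-1)$ and $\imath_n=\iota(n-1)$, we have $\hat x_{n+1}=\hat x_n-\hat A_{\imath_n}\hat x_n$ and
$$\langle\hat A_{\imath_n}\hat x_n,\hat x_n\rangle\le\mu_n:=\sup_{u\ge n-1}\varrho(u).$$
The sequence $\{\mu_n\}$ is nonincreasing, and it is summable by Step 2.

On another copy of $\ell^2$ with basis $\{u_j\}_{j\ge0}$, put
$$A_0u_j=2^{-j-1}u_j,\qquad \hat y_1=\sum_j\big(2^{j+5}\mu_{2^j}/\delta\big)^{1/2}u_j,\qquad \hat y_{n+1}=\hat y_n-A_0\hat y_n .$$
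The series converges by Cauchy's condensation test. For $2^j\le n<2^{j+1}$ we have $(1-2^{-j-1})^{2(n-1)}\ge\frac1{16}$, whence $\langle A_0\hat y_n,\hat y_n\rangle\ge\mu_n/\delta$.

Finally, take $A_i=\hat A_i\oplus A_0$ and $x_n=(\hat x_n,\hat y_n)$. This sequence does not converge strongly, and
$$\langle A_{\imath_n}x_n,x_n\rangle\le(1+\delta)\langle A_0\hat y_n,\hat y_n\rangle\le(1+\delta)\min_i\langle A_ix_n,x_n\rangle .\qquad∎$$

## 5. Conclusions

The step toward the least violated constraint, which plays no part in securing feasibility in [5], has a convergence theory of its own. For an affine SFP with individually solvable constraints and stepsizes in $[\epsilon,2-\epsilon]$, it converges strongly without an anchor and without a common solution. Its limit satisfies the constraints selected infinitely often, though not necessarily the others. Among weightings by rank, bounded iterates always converge exactly when less violated constraints receive at least as much weight as more violated ones. Strong convergence depends on selecting the minimum exactly.

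We have not treated the anchored and inertial iteration at $\gamma_n=1$, stepsizes beyond the range (C2), or weak convergence for general convex sets. We also do not know whether the factor $N\log(2N)$ in (3.8) is optimal.
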